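# Optimal DSI Gaussian Noise to High Precision in $\tilde O(m^{\omega}+m^{5/2})$ Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of calibrating the optimal Gaussian mechanism for *Data-Specific Indistinguishability* (DSI). Xiao, Yang and Suh (2025) expressed the optimal covariance for $m$ references through $m$ Lagrange multipliers, without bounding the work needed to find them. We strengthen their theorem. Given the Gram matrix of the output differences, we compute multipliers whose covariance meets every constraint exactly and has variance within a factor $1+\varepsilon$ of optimal. The expected cost is $(m^\omega+m^{5/2})\log^{O(1)}(m/\varepsilon)$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. No condition number appears. Compared with standard path following, the exponent of $m$ drops from $3.5$ to $3$ with schoolbook multiplication, and from about $2.87$ to $2.5$ with the fastest known multiplication. The same bound holds for minimum-volume enclosing ellipsoids.

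## 1. Introduction

Concerns about memorization, poisoning and copyright all ask how much a trained model owes to particular parts of its training data. The DSI framework of Xiao et al. (2025) limits this influence by adding noise tailored to the observed differences between a target output and $m$ reference outputs. Since the differences change during training, a new covariance must be optimized in every round. A solver for this task faces three demands.

**Feasibility**: The constraints are the trust guarantee, so they should hold exactly.

**Conditioning**: The differences can be nearly or exactly dependent, and the budgets can be very unequal. Neither should affect the running time.

**Precision**: Each further digit of accuracy should be cheap.

### 1.1. The Optimal Gaussian Mechanism

Let $z_1,\dots,z_m\in\mathbb R^d$ be the output differences, written as columns. For Gaussian noise, an $f$-divergence budget amounts to a bound $\tilde\gamma_i$ on a squared Mahalanobis norm, and the noise can be confined to the span of the $z_i$ (Xiao et al., 2025, Section 3). With inverses taken on that span, the problem is

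$$\mathrm{OPT}=\min_{\Sigma\succ0}\big\{\operatorname{Tr}\Sigma:\ z_i^T\Sigma^{-1}z_i\le\tilde\gamma_i,\ i\in[1:m]\big\}.\tag{1}$$

Their main theorem (Theorem 3.3 there) shows that the optimum has the form

$$\Sigma(\lambda)=\Big(\sum_i\lambda_iz_iz_i^T\Big)^{1/2},\tag{2}$$

where $\lambda\ge0$ minimizes a convex function with an explicit gradient. They find $\lambda$ by projected gradient descent, at one matrix square root per iteration.

### 1.2. From a Formula to a Running Time

In the high-dimensional setting that motivates DSI, the differences have rank of order $m$. One gradient evaluation then costs order $m^3$ with classical linear algebra. We show that the *whole optimization* has the same cost, up to logarithmic factors.

| Method | Operations |
|---|---|
| Projected gradient (Xiao et al., 2025) | no bound given |
| Multiplicative gradient (Zhao, 2022) | $\tilde O(m^\omega/\varepsilon)$ |
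| Fixed point (Brahmachari et al., 2023) | $\tilde O(m^\omega\,\mathrm{cond}^{3/2})$ |
| Path following, refactoring at each step | $\tilde O(m^{\omega+1/2})$ |
| **This paper** | $\tilde O(m^\omega+m^{5/2})$ |

*Table 1.* Cost after forming the Gram matrix, for rank of order $m$. Here cond is the condition number of that matrix, and $\tilde O$ hides logarithms. The second and third rows bound the dual error. Earlier work is discussed in Appendix A.

### 1.3. Contribution and Paper Organization

1. **High-Precision Mechanism**: Theorem 3.1 gives what is, to our knowledge, the first condition-free, high-precision bound for (1) below $m^{\omega+1/2}$ in this regime.

2. **Stability of the Multiplier Problem**: Approximate inverses determine the Newton step accurately enough (Lemma 3.4). Although a low-rank change to such an inverse can change the Newton matrix in full rank, that change is small in a relative Frobenius norm (Lemma 3.5). These two estimates are the main new ingredients.

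3. **Consequences**: We obtain the same bound for the log-determinant objective (Corollary 3.8), and apply the solver to DSI training (Section 4).

All proofs are in Appendices B and C.

## 2. Preliminaries

**Model of Computation**: We count exact operations on real numbers, including comparisons, scalar square roots, exponentials, logarithms and standard normal draws. Fix any $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. One may take $\omega=2.372$ (Alman et al., 2025). Inversion, Cholesky factorization and selection of a maximal independent set of rows have the same cost (Bunch & Hopcroft, 1974; Ibarra et al., 1982). A product whose three dimensions are at most $m,m,k$, with $k\le m$, costs $O(m^2k^{\omega-2})$.

**Matrix Distances**: For positive definite $G,G'$ and $p\in\{2,\infty\}$, let $\delta_p(G,G')$ be the $\ell_p$ norm of the vector of logarithms of the eigenvalues of $G^{-1}G'$. Both distances are metrics (Appendix B), and are invariant under congruence and inversion.

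**Definition 2.1** (Slow Sequence)**.** Let $b(t)$ be the largest power of two dividing $t$. Positive definite matrices $G_0,G_1,\dots$ form a *$\beta$-slow* sequence if, for all $t\ge1$,

$$\delta_\infty(G_{t-1},G_t)\le\beta,\qquad \delta_2(G_{t-1},G_t)\le\beta\, b(t).$$

**Additional Notations**: $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the trace norm. The entrywise product is $\circ$, and $G^{\circ2}=G\circ G$. We write $\Lambda=\operatorname{Diag}(\lambda)$.

## 3. Fast DSI Gaussian Mechanism and Properties

**Theorem 3.1** (Optimal Multipliers to High Precision)**.** *Let $z_1,\dots,z_m\in\mathbb R^d$ be not all zero, let $0<\tilde\gamma_i<\infty$, and let $0<\varepsilon\le1/2$. Problem (1) has a unique optimum $\Sigma^*$, which is of the form (2). There is a randomized algorithm that uses*

$$O(m^{\omega-1}d)+(m^\omega+m^{5/2})\log^{O(1)}(m/\varepsilon)$$

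*operations in expectation and returns $\lambda>0$ such that $\Sigma(\lambda)$ is feasible for (1) and*

$$\operatorname{Tr}\Sigma(\lambda)\le(1+\varepsilon)\,\mathrm{OPT},\qquad \|\Sigma(\lambda)-\Sigma^*\|_*\le\sqrt\varepsilon\,\mathrm{OPT}.$$

*Within the same cost, it samples a centered Gaussian whose covariance is feasible and has trace at most $(1+\varepsilon)\mathrm{OPT}$. These guarantees hold for every output. The first term of the cost only pays for forming the Gram matrix and mapping the noise back to $\mathbb R^d$.*

### 3.1. Algorithm for Optimal Multipliers

The algorithm replaces the square root by a rational function and follows a central path. Along the path, it updates all inverses by low-rank corrections.

**Normalization**: After a change of coordinates and a rescaling (Appendix C.7), the differences become vectors $x_1,\dots,x_m$ spanning $\mathbb R^n$. Here $n\le m$, all budgets equal $1$, and $\max_i\|x_i\|=1$. Feasibility now means $\Sigma\succeq x_ix_i^T$ for all $i$, so $\mathrm{OPT}\ge1$. Let $X$ have rows $x_i^T$, and put

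$$A(\lambda)=X^T\Lambda X,\qquad \Sigma(\lambda)=A(\lambda)^{1/2}.$$

The following form of weak duality certifies the output.

**Lemma 3.2** (Certificate)**.** *Let $\lambda\ge0$ with $\Sigma=\Sigma(\lambda)\succ0$, and define*

$$\operatorname{gap}(\lambda)=\sum_i\lambda_i(1-x_i^T\Sigma^{-1}x_i)=\sum_i\lambda_i-\operatorname{Tr}\Sigma.$$

*Every feasible $\Sigma'$ satisfies $\operatorname{Tr}\Sigma+\|(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2\le\operatorname{Tr}\Sigma'+\operatorname{gap}(\lambda)$.*

**Rational Approximation**: We approximate $a^{-1/2}$ by a function

$$\rho(a)=\sum_{j=1}^J\frac{c_j}{a+s_j},\qquad c_j>0,\quad s_j\ge0,\quad \bar c=\sum_jc_j.\tag{3}$$

**Lemma 3.3** (Trapezoidal Rule)**.** *For each integer $\ell\ge1$ there is an explicit $\rho$ of the form (3), with $J=2\ell^2+1$ and $\bar c\le Je^\ell$, such that for all $a>0$,*

$$\rho(a)\le2a^{-1/2},\qquad |a\rho(a)-\sqrt a|\le2(1+a)e^{-\ell}.$$

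For $\lambda>0$ and $\mu>0$, define

$$B_j=A(\lambda)+s_jI,\qquad w_j=c_j/\mu,\qquad v_i(\lambda,\mu)=\frac{\lambda_i}{\mu}\Big(1-\sum_jc_j\,x_i^TB_j^{-1}x_i\Big).$$

We keep $v$ close to the all-ones vector $\mathbf 1$ while decreasing $\mu$. A small step $\lambda\mapsto\lambda\circ(\mathbf 1+h)$ then changes $v$ by about $Mh$, where

$$M=I+\sum_jw_j\,\Lambda\,(XB_j^{-1}X^T)^{\circ2}\Lambda.$$

**Approximate Inverses**: Computing $v$ and $M$ exactly at each of $\tilde O(\sqrt m)$ steps would cost $\tilde O(m^{\omega+1/2})$. We use matrices $N_j\approx B_j^{-1}$ instead, and set

$$\bar v_i=\frac{\lambda_i}{\mu}\Big(1-\sum_jc_j\,x_i^T(2N_j-N_jB_jN_j)x_i\Big),\qquad S=\Lambda^{-2}+\sum_jw_j(XN_jX^T)^{\circ2}.\tag{4}$$

Given $XN_j$ and $XN_jX^T$, both can be formed in $O(Jm^2)$ operations, because

$$x_i^TN_jB_jN_jx_i=\sum_k\lambda_k(x_i^TN_jx_k)^2+s_j\|N_jx_i\|^2.$$

**Lemma 3.4** (Accuracy of the Estimates)**.** *Suppose $N_j=B_j^{-1/2}(I+D_j)B_j^{-1/2}$, where $D_j$ is symmetric, $\|D_j\|\le\tau\min\{1,w_j^{-1/2}\}$ and $\tau\le1$. Then, for every $h$,*

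$$\|\bar v-v\|_\infty\le J\tau^2,\qquad \|(\Lambda S\Lambda-M)h\|\le3\tau\sqrt J\,\|Mh\|.$$

The scale $w_j^{-1/2}$ matters. The weight $w_j$ may be enormous, but $B_j$ then moves at a speed proportional to $w_j^{-1/2}$ along the path. The higher accuracy therefore requires no extra updates. The same scale controls the Newton matrix $S$.

**Lemma 3.5** (Stability of the Newton Matrix)**.** *Let $\lambda>0$, $w>0$, $K\succeq0$ and $N,N'\succ0$. Assume $N\preceq2A(\lambda)^{-1}$ and $\delta_\infty(N,N')\le1/2$. Put $S=\Lambda^{-2}+K+w(XNX^T)^{\circ2}$, and define $S'$ likewise from $N'$. Then*

$$\delta_\infty(S,S')\le2\,\delta_\infty(N,N'),\qquad \delta_2(S,S')\le24\sqrt w\;\delta_2(N,N').$$

**Inverse Tracking**: Algorithm 1 tracks the inverse of a slow sequence $G_t$ of order $r\le m$. It stores a factor $R_t$ of $N_t=R_tR_t^T$. It starts from a Cholesky factorization, which gives $R_0^TG_0R_0=I$.

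---

**Algorithm 1** Tracker Update at Time $t$

**Input:** $R=R_{t-1}$, access to products with $G_t$, parameters $L\ge1$ and $\phi\in(0,1)$.

1. Let $W=R^TG_tR$, represented implicitly. Set $k=\min\{r,b(t)^2\}$ and $q=\lceil L\log(5m^3/\phi^2)\rceil$.
2. If $k=r$, set $Y=I$. Otherwise, draw a standard Gaussian $\Omega\in\mathbb R^{r\times k}$, and let the columns of $Y$ be an orthonormal basis of the range of $(W-I)^q\Omega$.
3. Put $Q=I-YY^T$ and factor $W_{11}=Y^TWY=\Gamma\Gamma^T$.
4. Let $C=Y\Gamma^{-T}Y^T+(I-YW_{11}^{-1}Y^TW)Q$.

**Output:** $R_t=RC$, computed as a low-rank update of $R$.

---

**Lemma 3.6** (Tracking)**.** *Let $L\ge1+\log_2T$ and $0<\beta\le1/(800L^3)$. The matrices $G_t$, $t\le T$, may depend on earlier outputs. Each update has a success event of conditional probability at least $1-\phi$. As long as $(G_t)$ is $\beta$-slow and all updates succeed,*

$$\delta_\infty(N_t,G_t^{-1})\le8L^2\beta,\qquad\text{and $(N_t)$ is $25L^2\beta$-slow.}$$

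*An update uses $O(q)$ products of $G_t$ with at most $k$ columns, and $O(qm^2k^{\omega-2})$ further operations. It gives $N_t-N_{t-1}$ in factored form, with rank at most $2k$.*

We use the tracker at two levels. It first turns each slow sequence $B_j$ into a slow sequence $N_j$. By Lemma 3.5, the explicit matrices $S$ are then slow as well, so their inverses can be tracked in turn.

**Path Following**: Given a target $\mu_*>0$, set

$$L=\lceil100\log(2mJ)\rceil,\qquad \eta=\frac1{10^7JL^5}.$$

Let $T$ be the least power of two with $T\ge32\sqrt m/\eta$. Let $P\ge0$ be the least integer with $2^P\mu_*\ge L\bar c$, and put $\phi=1/(2(J+1)(P+1)T)$.

---

**Algorithm 2** Path Following for the Multipliers

**Input:** $X$, the pairs $(c_j,s_j)$, and $\mu_*$.

1. Set $\mu=2^P\mu_*$ and $\lambda=\mu\mathbf 1$.
2. Run $P$ phases. At the start of each, initialize trackers for $B_1,\dots,B_J$, and then for $S$. For $t=1,\dots,T$:
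   - Compute $\bar v$ by (4), and $\bar g_i=\sinh(L(\bar v_i-1))$. Set $p=-\eta\bar g/\|\bar g\|$, or $p=0$ if $\bar g=0$.
   - Find $h$ with $\|\Lambda S\Lambda h-p\|\le\eta/32$, using the tracked inverse of $S$ as a preconditioner.
   - Set $\lambda\leftarrow\lambda\circ(\mathbf 1+h)$ and $\mu\leftarrow2^{-1/T}\mu$.
   - Update each $N_j$, $XN_j$ and $XN_jX^T$. Form the new $S$ and update its tracker.
3. Check that $\lambda>0$ and, using exact inverses, that $\|v(\lambda,\mu_*)-\mathbf 1\|_\infty\le1/32$. Restart if the check fails or an earlier operation was undefined.

**Output:** $\lambda$.

---

**Theorem 3.7** (Path Following)**.** *For any spanning vectors $x_i$, any $\rho$ of the form (3) and any $\mu_*>0$, Algorithm 2 returns $\lambda>0$ with $\|v(\lambda,\mu_*)-\mathbf 1\|_\infty\le1/32$. Its expected cost is*

$$(m^\omega+m^{5/2})\cdot\operatorname{poly}\big(J,\ \log(2m),\ \log(2+\bar c/\mu_*)\big).$$

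Theorem 3.1 follows by taking $\mu_*=\varepsilon/(3m)$ and $\rho$ from Lemma 3.3.

### 3.2. Interpretation and Properties

**(i) Covariance and Multipliers**: The proof recovers the form and uniqueness of $\Sigma^*$ by letting $\varepsilon\to0$. Xiao et al. also state that the optimal multipliers are unique. This can fail, for instance when an active reference is repeated, and we do not use it.

**(ii) Other Objectives**: Replacing the trace by the log-determinant gives the DSI Gaussian of least entropy. Geometrically, this is the centered ellipsoid of least volume containing the $x_i$.

**Corollary 3.8** (Minimum Volume)**.** *Let $x_1,\dots,x_m$ span $\mathbb R^n$ and let $0<\varepsilon\le1/2$. In $(m^\omega+m^{5/2})\log^{O(1)}(m/\varepsilon)$ expected operations, one can find $\Sigma\succ0$ with $x_i^T\Sigma^{-1}x_i\le1$ for all $i$ and with $\log\det\Sigma$ within $\varepsilon$ of the minimum.*

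## 4. Deep Learning with the Fast Mechanism

Theorem 3.1 can replace the noise calibration in each round of the training framework of Xiao et al. (2025, Algorithm 2). The covariance is feasible for every outcome of the solver's randomness, so no failure probability is added to the trust budget.

With schoolbook multiplication, calibration costs $O(m^2d)+\tilde O(m^3)$ per round. Once $d$ exceeds $m$ by a sufficient polylogarithmic factor, the Gram matrix dominates this cost. The subspace embedding in the original mechanism already computes that matrix.

## 5. Conclusion

The optimal DSI Gaussian can be computed to high precision at a cost that does not depend on the conditioning of the references. For any multiplication scheme with $\omega\ge5/2$, including the schoolbook and Strassen schemes, the optimization costs polylogarithmically many $m\times m$ matrix products.

The result is asymptotic and assumes exact arithmetic. The constants and logarithmic powers are large, and we make no claim about practical speed or bit complexity. It remains open to remove the $m^{5/2}$ term when $\omega<5/2$, and to exploit a rank much smaller than $m$.

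## A. Related Works

### A.1. Optimal Gaussian Noise

Problem (1) also governs the matrix mechanism in differential privacy (Li et al., 2015; Edmonds et al., 2020). Yuan et al. (2016) gave a Newton-type method with instance-dependent rates. Denisov et al. (2022) derived a multiplier formula equivalent to (2) for full-rank instances, together with a locally convergent fixed-point iteration. Rush (2026) proved its global convergence.

The dual of (1) is a Bures projection onto diagonal matrices. For such projections, Brahmachari et al. (2023) prove a linear rate governed by $\mathrm{cond}^{3/2}$. The normalized dual also fits the logarithmically homogeneous framework of Zhao (2022), which gives $O(\log m/\varepsilon)$ iterations.

### A.2. Path Following and Ellipsoids

Classical path following takes $\tilde O(\sqrt m)$ Newton steps (Nesterov & Nemirovskii, 1994). The baseline in Table 1 charges only $\tilde O(m^\omega)$ for each step. The bounds for general semidefinite solvers (Jiang et al., 2020; Huang et al., 2022) are at least $m^{3.5}$ when the matrix order and the number of constraints are of order $m$.

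For minimum-volume ellipsoids, Khachiyan (1996) obtained $\tilde O(m^{3.5})$ with classical arithmetic. Cohen, Cousins, Lee and Yang (2019) have cheaper iterations, but polynomial dependence on the inverse accuracy. The high-accuracy bounds of Li et al. (2026) depend on the instance.

### A.3. Sources of the Techniques

The hyperbolic-cosine potential comes from robust path following for linear programs (Cohen, Lee & Song, 2019; van den Brand, 2020). Power-of-two update schedules are described by Lee and Vempala (2021). Jiang et al. (2020) maintain a semidefinite slack matrix through low-rank spectral corrections, but still pay for a dense Newton solve at every step.

Algorithm 1 combines randomized subspace iteration (Halko et al., 2011) with a block BFGS correction (see Gower et al., 2016). Lemma 3.5 is in the spirit of strong self-concordance (Laddha et al., 2020). The expression $2N-NBN$ is the Newton–Schulz correction. Lemma 3.3 is a standard quadrature estimate (see Trefethen & Weideman, 2014).

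## B. Properties of the Matrix Distances

For $G\succ0$, let $\theta(G)$ list the logarithms of its eigenvalues in decreasing order.

**Lemma B.1.** *For invertible $R$ and $p\in\{2,\infty\}$,*

$$\|\theta(R^TG'R)-\theta(R^TGR)\|_p\le\delta_p(G,G').$$

*Proof.* The Gel'fand–Naimark theorem (Bhatia, 1997, Section III.4) states that, for invertible $U$ and $V$, the vector $\log\sigma(UV)-\log\sigma(V)$ is majorized by $\log\sigma(U)$. Here $\sigma$ lists singular values in decreasing order. Take $U=G'^{1/2}G^{-1/2}$ and $V=G^{1/2}R$, and use that majorization orders $\ell_p$ norms. ∎

Choosing $R=G_0^{-1/2}$ gives the triangle inequality for $\delta_p$. We also use two elementary facts:

- If $0\preceq G\preceq G'$, then $G^{\circ2}\preceq G'^{\circ2}$, by the Schur product theorem.
- If $|u|\le1$, then $|u|/2\le|e^u-1|\le2|u|$.

## C. Deferred Proofs

### C.1. Proof of Lemma 3.2

Expanding the square gives

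$$\|(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2=\operatorname{Tr}(\Sigma^2\Sigma'^{-1})-2\operatorname{Tr}\Sigma+\operatorname{Tr}\Sigma'.$$

The first term equals $\sum_i\lambda_ix_i^T\Sigma'^{-1}x_i$, which is at most $\sum_i\lambda_i$. ∎

### C.2. Proof of Lemma 3.3

Index the terms by $|j|\le\ell^2$, and take $c_j=\frac{2}{\pi\ell}e^{j/\ell}$ and $s_j=e^{2j/\ell}$. Write $a=e^{2u}$. The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\xi/2)$, so Poisson summation gives

$$\sqrt a\sum_{j\in\mathbb Z}\frac{c_j}{a+s_j}=\frac1{\pi\ell}\sum_{j\in\mathbb Z}\operatorname{sech}(j/\ell-u)=1+2\sum_{k\ge1}\operatorname{sech}(\pi^2k\ell)\cos(2\pi k\ell u).$$

This differs from $1$ by at most $4\sum_{k\ge1}e^{-\pi^2k\ell}\le e^{-\ell}$. Since all terms on the left are positive, $\rho(a)\le2a^{-1/2}$.

After multiplication by $a$, the terms with $j<-\ell^2$ sum to at most $\sum_{j<-\ell^2}c_j\le e^{-\ell}$. Those with $j>\ell^2$ sum to at most $a\sum_{j>\ell^2}c_j/s_j\le ae^{-\ell}$. The total error is at most $(\sqrt a+1+a)e^{-\ell}\le2(1+a)e^{-\ell}$. ∎

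### C.3. Proof of Lemma 3.4

Let $U_j=\Lambda^{1/2}XB_j^{-1/2}$. Since $A\preceq B_j$, we have $\|U_j\|\le1$. Define

$$E_j=U_j^T\operatorname{Diag}(h)U_j,\qquad \mathcal T_j(F)=\operatorname{diag}(U_jFU_j^T)\in\mathbb R^m.$$

Then

$$\|E_j\|_F\le\|h\|,\qquad\|\mathcal T_j(F)\|\le\|F\|_F,\qquad\|\mathcal T_j(F)\|_\infty\le\|F\|.\tag{5}$$

For symmetric $G$ we have $G^{\circ2}h=\operatorname{diag}(G\operatorname{Diag}(h)G)$. Thus $H=M-I\succeq0$ satisfies

$$Hh=\sum_jw_j\mathcal T_j(E_j),\qquad \|h\|^2+\sum_jw_j\|E_j\|_F^2=h^TMh\le\|Mh\|^2.\tag{6}$$

Next, $2N_j-N_jB_jN_j=B_j^{-1/2}(I-D_j^2)B_j^{-1/2}$. Hence $\bar v-v=\sum_jw_j\mathcal T_j(D_j^2)$, and (5) gives the first claim.

For the second claim, use $\Lambda^{1/2}XN_jX^T\Lambda^{1/2}=U_j(I+D_j)U_j^T$ to write

$$(\Lambda S\Lambda-M)h=\sum_jw_j\,\mathcal T_j(D_jE_j+E_jD_j+D_jE_jD_j).$$

By (5), its norm is at most $3\tau\sum_j\sqrt{w_j}\|E_j\|_F$. Cauchy–Schwarz and (6) finish the proof. ∎

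### C.4. Proof of Lemma 3.5

If $e^{-u}N\preceq N'\preceq e^uN$, the Schur product theorem gives $e^{-2u}S\preceq S'\preceq e^{2u}S$. This is the first bound.

Write $N'=N^{1/2}(I+D)N^{1/2}$. Then $\|D\|\le1$ and $\|D\|_F\le2\delta_2(N,N')$. Put $y_i=N^{1/2}x_i$. The assumption on $N$ gives $\sum_i\lambda_iy_iy_i^T\preceq2I$, and in particular $\lambda_i\|y_i\|^2\le2$.

For $a\in\mathbb R^m$, let $F=\sum_ka_ky_ky_k^T$. Then $w\|F\|_F^2\le a^TSa$, and

$$\big|((S'-S)a)_i\big|=w\,\big|y_i^T(DF+FD+DFD)y_i\big|\le3\sqrt w\,\|Dy_i\|\,\|y_i\|\sqrt{a^TSa}.$$

So row $i$ of $(S'-S)S^{-1/2}$ has norm at most $3\sqrt w\|Dy_i\|\|y_i\|$. Since $S\succeq\Lambda^{-2}$, we have $\|S^{-1/2}\Lambda^{-1}\|\le1$. Therefore

$$\begin{aligned}\|S^{-1/2}(S'-S)S^{-1/2}\|_F^2&\le\|\Lambda(S'-S)S^{-1/2}\|_F^2\le9w\sum_i\lambda_i^2\|Dy_i\|^2\|y_i\|^2\\&\le18w\sum_i\lambda_i\|Dy_i\|^2\le36w\|D\|_F^2.\end{aligned}$$

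As $\delta_\infty(S,S')\le1$, passing to logarithms costs a factor of at most $2$. Hence $\delta_2(S,S')\le12\sqrt w\|D\|_F\le24\sqrt w\,\delta_2(N,N')$. ∎

### C.5. Proof of Lemma 3.6

Write $E=W-I$.

**The Random Subspace**: If $k=r$, the update is exact and always succeeds. Otherwise, let $\sigma$ be the $(k+1)$-st largest absolute eigenvalue of $E$. In an eigenbasis ordered by absolute eigenvalue, split $\Omega$ into its first $k$ rows $\Omega_1$ and its remaining rows $\Omega_2$. Call the update successful if

$$\|\Omega_1^{-1}\|\le2k^{3/2}/\phi\qquad\text{and}\qquad\|\Omega_2\|\le2m/\phi.$$

Given the past, $\Omega$ is standard Gaussian in this basis. The norm of a row of $\Omega_1^{-1}$ is the reciprocal of the distance from one column of $\Omega_1$ to the span of the others. That distance is distributed as $|\mathcal N(0,1)|$. By a union bound, the first condition fails with probability at most $\phi/2$. Markov's inequality gives the same bound for the second.

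Let $y$ be a unit vector in the range of $Q$, and put $z=E^qy$. Then $\Omega^Tz=0$. With the same splitting, $z_1=-\Omega_1^{-T}\Omega_2^Tz_2$ and $\|z_2\|\le\sigma^q$. On success, $\|z\|\le5m^3\phi^{-2}\sigma^q$. Jensen's inequality gives $\|Ey\|^q\le\|E^qy\|$, so

$$\|EQ\|\le e^{1/L}\sigma.\tag{7}$$

**The Correction**: Direct multiplication gives

$$C^TWC=YY^T+Q(W-WYW_{11}^{-1}Y^TW)Q=I+QEQ-QEYW_{11}^{-1}Y^TEQ.\tag{8}$$

This is the direct sum of an identity matrix and a Schur complement of $W$. The inverse of that Schur complement is a compression of $W^{-1}$. By Cauchy interlacing, its $i$-th largest eigenvalue is at most the $i$-th largest of $W$, and its $i$-th smallest is at least the $i$-th smallest of $W$.

For $u\ge0$, let $\Phi_u(W)$ be the Euclidean distance from $\theta(W)$ to $[-u,u]^r$, so that

$$\Phi_u(W)^2=\sum_i(\theta_i-u)_+^2+\sum_i(-\theta_i-u)_+^2.$$

Interlacing shows that no correction increases $\Phi_u$. By Lemma B.1, replacing $G_{t-1}$ by $G_t$ increases it by at most $\beta b(t)$.

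**The Error**: Let $\xi_t=\delta_\infty(N_t,G_t^{-1})=\|\theta(R_t^TG_tR_t)\|_\infty$. Let $\nu(t)\le L$ count the ones in the binary expansion of $t$. We prove by induction that

$$\xi_t\le\nu(t)\,e^{2\nu(t)/L}L\beta\le8L^2\beta.\tag{9}$$

The error is zero if $t=0$ or $k=r$. Otherwise $k=b(t)^2$. Put $t'=t-b(t)$, so that $\nu(t')=\nu(t)-1$.

Each power of two contributes at most $b(t)$ to $\sum_{t'<t''\le t}b(t'')$, and at most $L$ powers occur. Just before the correction at time $t$, we therefore have

$$\Phi_{\xi_{t'}}(W)\le L\beta\, b(t)=L\beta\sqrt k.$$

Thus at most $k$ entries of $\theta(W)$ exceed $s=\xi_{t'}+L\beta$ in absolute value, and $\sigma\le e^s-1$. The induction hypothesis gives $s\le8L^2\beta\le1/(100L)$. By (7), $\|EQ\|\le se^{1/L+s}\le3s$.

Also $\|\theta(W)\|_\infty\le\xi_{t-1}+\beta\le\log2$, so $\|W_{11}^{-1}\|\le2$. By (8),

$$\|C^TWC-I\|\le\|EQ\|+2\|EQ\|^2\le se^{1/L+7s}\le4s.$$

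Using $-\log(1-u)\le ue^u$ for $0\le u\le1/2$, we obtain

$$\xi_t\le se^{1/L+11s}\le e^{2/L}(\xi_{t'}+L\beta).$$

This proves (9).

**Rank, Slowness and Cost**: We have $C-I=Y(\Gamma^{-T}Y^T-Y^T-W_{11}^{-1}Y^TWQ)$. So $R_t=R_{t-1}+FV^T$, where $F$ and $V$ have at most $k$ columns, and

$$N_t-N_{t-1}=F(R_{t-1}V)^T+(R_tV)F^T.$$

The triangle inequality gives $\delta_\infty(N_{t-1},N_t)\le17L^2\beta$. At most $2k$ eigenvalues of $N_{t-1}^{-1}N_t$ differ from $1$. Hence

$$\delta_2(N_{t-1},N_t)\le17L^2\beta\sqrt{2k}\le25L^2\beta\,b(t).$$

The update consists of $O(q)$ products with one dimension at most $k$, and factorizations of order at most $k$. In particular, $Y$ is obtained from the Gram matrix of $E^q\Omega$ by selecting independent columns and taking a Cholesky factor. ∎

### C.6. Proof of Theorem 3.7

We need one lemma for the effect of a step and one for the potential.

**Lemma C.1** (One Step)**.** *Suppose $\|Mh\|\le2\eta\le1/2$, and let $\lambda'=\lambda\circ(\mathbf 1+h)$. Then $\lambda'>0$, and*

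$$\|v(\lambda',\mu)-v-Mh\|\le2\eta\|v-\mathbf 1\|_\infty+20\eta^2,\qquad \delta_2\big(B_j(\lambda),B_j(\lambda')\big)\le\frac{6\eta}{\sqrt{1+2w_j}}.$$

*Proof.* Use the notation of Appendix C.3. By (5) and (6), $\|E_j\|_F\le\|h\|\le2\eta$. Also $\|Hh\|\le\|Mh\|$, since $M=I+H$ and $H\succeq0$.

We have $B_j(\lambda')=B_j^{1/2}(I+E_j)B_j^{1/2}$ and $(I+E_j)^{-1}=I-E_j+E_j^2(I+E_j)^{-1}$. Hence

$$v(\lambda',\mu)=(\mathbf 1+h)\circ(v+Hh-f),\qquad f=\sum_jw_j\mathcal T_j\big(E_j^2(I+E_j)^{-1}\big),$$

where $\|f\|\le2\sum_jw_j\|E_j\|_F^2\le8\eta^2$. Subtracting $v+Mh$ leaves

$$(v-\mathbf 1)\circ h+h\circ Hh-(\mathbf 1+h)\circ f.$$

These terms have norms at most $2\eta\|v-\mathbf 1\|_\infty$, $4\eta^2$ and $16\eta^2$.

Finally, (5) and (6) give $(1+2w_j)\|E_j\|_F^2\le8\eta^2$. The distance between $B_j(\lambda)$ and $B_j(\lambda')$ is at most $2\|E_j\|_F$. ∎

**Lemma C.2** (Potential)**.** *Let $\Psi(v)=\sum_i\cosh(L(v_i-1))$. Suppose $\Psi(v)\le2m$ and $\|\bar v-v\|_\infty\le1/(32L)$. Let $p$ be as in Algorithm 2. If $\|v'-v-p\|\le\eta/4$, then $\Psi(v')\le2m$.*

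*Proof.* Put $g_i=\sinh(L(v_i-1))$ and $\chi_i=\cosh(L(v_i-1))$. The mean value theorem gives $|\bar g_i-g_i|\le\chi_i/16$. Whether or not $\bar g=0$,

$$\langle g,p\rangle\le-\eta\|g\|+2\eta\|g-\bar g\|\le-\eta\|g\|+\eta\|\chi\|/8.$$

For $|u|\le1/2$ we have $\cosh(a+u)\le\cosh a+u\sinh a+u^2\cosh a$. Since $\|v'-v\|^2\le2\eta^2$ and $2L\eta\le1/8$,

$$\Psi(v')\le\Psi(v)+L\langle g,v'-v\rangle+2L^2\eta^2\|\chi\|\le\Psi(v)+L\eta\big(-\tfrac34\|g\|+\tfrac14\|\chi\|\big).$$

Now use $\|g\|\ge\|\chi\|-\sqrt m$ and $\|\chi\|\ge\Psi(v)/\sqrt m$. With $\alpha=L\eta/(2\sqrt m)<1$, this gives

$$\Psi(v')\le(1-\alpha)\Psi(v)+\tfrac32\alpha m\le2m.\qquad∎$$

**Parameters**: We have $L\ge70$ and $T<2^{30}mJL^5$, so

$$1+\log_2T\le31+\log_2(mJ)+5\log_2L\le L.$$

Also, $\Psi(v)\le2m$ implies $\|v-\mathbf 1\|_\infty\le\log(4m)/L\le1/32$. Put $\tau=100L^2\eta=10^{-5}/(JL^3)$.

With probability at least $1/2$, no tracker update in a run fails. We show that such a run passes the final check.

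**Initialization**: Since $\lambda_ix_i^TB_j^{-1}x_i\le1$, the initial point satisfies $|v_i-1|\le\bar c/\mu\le1/L$. Thus $\Psi(v)\le m\cosh1\le2m$.

**Induction**: Consider a phase that starts at $\mu_0$, and put $\kappa_j=(1+2c_j/\mu_0)^{1/2}$. Throughout the phase, $\mu_0/2\le\mu\le\mu_0$, so

$$\max\{1,w_j\}\le\kappa_j^2\le1+2w_j.$$

We maintain three properties, where the sequences begin at the start of the phase:

- (a) $\lambda>0$ and $\Psi(v)\le2m$.
- (b) Each sequence $B_j$ is $(6\eta/\kappa_j)$-slow.
- (c) The sequence $S$ is $50J\tau$-slow.

Both slowness parameters are at most $1/(800L^3)$, so Lemma 3.6 applies. Assume the properties hold before a step. By (b), the matrices $D_j$ in Lemma 3.4 satisfy

$$\|D_j\|\le96L^2\eta/\kappa_j\le\tau/\kappa_j.$$

*The linear solve.* Let $\bar M=\Lambda S\Lambda$. Since $U_j(I+D_j)U_j^T\preceq2I$, we have $I\preceq\bar M\preceq(1+4\bar c/\mu)I$. By (c), the tracked inverse $N_S$ satisfies $\delta_\infty(N_S,S^{-1})\le1/100$. Starting from zero, iterate

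$$h\leftarrow h+\Lambda^{-1}N_S\Lambda^{-1}(p-\bar Mh).$$

Each iteration costs $O(m^2)$ and at least halves $\|\bar M^{-1/2}(p-\bar Mh)\|$. A preset number $O(\log(2+\bar c/\mu_*))$ of iterations gives $\|\bar Mh-p\|\le\eta/32$.

*Properties (a) and (b).* Lemma 3.4 gives $\|\bar v-v\|_\infty\le1/(32L)$ and $\|(\bar M-M)h\|\le\|Mh\|/64$. Therefore $\|Mh\|\le2\eta$ and $\|Mh-p\|\le\eta/16$. Lemma C.1 now gives (b), positivity of $\lambda'$, and

$$\|v(\lambda',\mu)-v-p\|\le\eta/8+20\eta^2.$$

Decreasing $\mu$ multiplies $v(\lambda',\mu)$ by $2^{1/T}$. Its entries are at most $2$ in absolute value, so it moves by at most $2\sqrt m/T\le\eta/16$. The total error is at most $\eta/4$, and Lemma C.2 gives (a).

*Property (c).* By (b) and Lemma 3.6, each sequence $N_j$, including its new term, is $(2\tau/\kappa_j)$-slow. Pass from the old $S$ to the new one in three stages.

1. Replace the $N_j$ one at a time, keeping the old $\lambda$ and $\mu$. The old $N_j$ satisfies $N_j\preceq2B_j^{-1}\preceq2A^{-1}$, so Lemma 3.5 applies. In total, these changes move $S$ by at most $4J\tau$ in $\delta_\infty$ and $48J\tau\, b(t)$ in $\delta_2$.
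2. Replace $\lambda$. The change is $\Lambda^{-1}\operatorname{Diag}((1+h_i)^{-2}-1)\Lambda^{-1}$. Since $S\succeq\Lambda^{-2}$, its Frobenius norm after multiplication by $S^{-1/2}$ on both sides is at most $3\|h\|\le6\eta$. Both distances are at most $12\eta$.
3. Replace $\mu$. The new matrix lies between $S$ and $2^{1/T}S$, so both distances are at most $\sqrt m/T\le\eta$.

Since $13\eta\le\tau$, the triangle inequality gives (c). This completes the induction, and (a) implies that the final check passes.

**Cost**: Here $\tilde O$ hides the polynomial factor in the theorem. Initializing a phase and making the final check each cost $O(Jm^\omega)$.

During a phase, we apply $B_j$ as $X^T\Lambda X+s_jI$ without forming it. We update $XN_j$ and $XN_jX^T$ from the factored change in $N_j$, and form $S$ entrywise. Step $t$ therefore costs $\tilde O(m^2\min\{m,b(t)^2\}^{\omega-2})$.

For each power of two $b$, at most $T/b$ steps have $b(t)=b$, and $T=\tilde O(\sqrt m)$. If $b\le\sqrt m$, these steps cost

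$$\tilde O(m^{5/2}b^{2\omega-5})\le\tilde O(m^{5/2}+m^\omega)$$

in total. If $b>\sqrt m$, they cost $\tilde O(m^\omega)$. There are at most $L$ values of $b$, and there are $P$ phases. The same bound holds for a failed run, and the expected number of runs is at most two. ∎

### C.7. Proof of Theorem 3.1

**Normalization**: Let $Z$ have rows $z_i^T$. Form $ZZ^T$ in $O(m^{\omega-1}d+m^\omega)$ operations, and use it to select a maximal independent set of rows $Z_0$. Factor $Z_0Z_0^T=\Gamma\Gamma^T$. The rows of $\Pi=\Gamma^{-1}Z_0$ are an orthonormal basis of the span. Put

$$\sigma=\max_i\frac{\|z_i\|}{\sqrt{\tilde\gamma_i}},\qquad x_i=\frac{\Pi z_i}{\sigma\sqrt{\tilde\gamma_i}}.$$

These vectors are computed from the Gram matrix in $O(m^\omega)$ operations, without forming $\Pi$. A normalized covariance $\Sigma$ corresponds to $\sigma^2\Pi^T\Sigma\Pi$. A normalized multiplier $\lambda_i$ corresponds to $\sigma^2\lambda_i/\tilde\gamma_i$ in (2). Mapping a noise vector back costs $O(md)$. It thus suffices to treat the normalized problem.

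**Multipliers**: Let $\mu_*=\varepsilon/(3m)$ and $\ell=\lceil\log(80m/\mu_*)\rceil$. Apply Theorem 3.7 with $\rho$ from Lemma 3.3. Both $J$ and $\log(2+\bar c/\mu_*)$ are polylogarithmic in $m/\varepsilon$, so the cost is as claimed. With $A=A(\lambda)$, the output satisfies

$$\tfrac{31}{32}\mu_*\le\lambda_i\big(1-x_i^T\rho(A)x_i\big)\le\tfrac{33}{32}\mu_*.\tag{10}$$

Since $\lambda_ix_i^TA^{-1}x_i\le1$ and $\|x_i\|\le1$, Cauchy–Schwarz gives $x_i^TA^{-1/2}x_i\le\lambda_i^{-1/2}$. Together with $\rho(A)\preceq2A^{-1/2}$ and (10), this yields $\lambda_i\le2\sqrt{\lambda_i}+1$. Hence $\lambda_i\le9$ and $\|A\|\le9m$.

On $(0,9m]$, Lemma 3.3 gives $|a\rho(a)-\sqrt a|\le\zeta$, where $\zeta=\mu_*/4$. Consequently,

$$\lambda_i\big|x_i^T(A^{-1/2}-\rho(A))x_i\big|\le\|A^{1/2}-A\rho(A)\|\cdot\lambda_ix_i^TA^{-1}x_i\le\zeta.$$

By (10), each $\lambda_i(1-x_i^TA^{-1/2}x_i)$ lies in $[\mu_*/2,2\mu_*]$. Thus $\Sigma(\lambda)$ is feasible and $\operatorname{gap}(\lambda)\le2\varepsilon/3$.

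**The Optimum**: As $\varepsilon\to0$, such vectors have a limit point $\lambda^*\in[0,9]^m$. The inequalities $\Sigma(\lambda)\succeq x_ix_i^T$ pass to the limit. Since the $x_i$ span, $\Sigma^*=\Sigma(\lambda^*)$ is positive definite and feasible. Its gap is zero, so Lemma 3.2 shows that it is the unique optimum.

Apply Lemma 3.2 again, with $\Sigma=\Sigma(\lambda)$ and $\Sigma'=\Sigma^*$. It gives $\operatorname{Tr}\Sigma\le\mathrm{OPT}+2\varepsilon/3$ and

$$\|\Sigma-\Sigma^*\|_*\le\|(\Sigma-\Sigma^*)(\Sigma^*)^{-1/2}\|_F\,\|(\Sigma^*)^{1/2}\|_F\le\sqrt{\varepsilon\,\mathrm{OPT}}.$$

Both stated bounds follow from $\mathrm{OPT}\ge1$.

**Sampling**: Use the covariance $\tilde\Sigma=\rho(A)^{-1}$, which is feasible by (10). Computing it and its Cholesky factor costs $O(Jm^\omega)$.

For $4\zeta^2\le a\le9m$,

$$\frac1{\rho(a)}\le\frac{a}{\sqrt a-\zeta}\le\sqrt a+2\zeta.$$

Since $1/\rho$ is increasing, it is at most $4\zeta$ for smaller $a$. Therefore

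$$\operatorname{Tr}\tilde\Sigma\le\operatorname{Tr}\Sigma+4m\zeta\le\mathrm{OPT}+\varepsilon\le(1+\varepsilon)\mathrm{OPT}.\qquad∎$$

### C.8. Proof of Corollary 3.8

Apply Theorem 3.7 with $\rho(a)=1/a$ and $\mu_*=\varepsilon/(2m)$, and return $A=A(\lambda)$. Every $v_i$ is positive, so $A$ is feasible. Moreover, $\sum_i\lambda_i-n=\mu_*\sum_iv_i\le\varepsilon$. For any feasible $\Sigma'$,

$$\log\det A-\log\det\Sigma'\le\operatorname{Tr}(\Sigma'^{-1}A)-n\le\sum_i\lambda_i-n\le\varepsilon.\qquad∎$$
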